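# WHAT ACTIVATIONS ARE WORTH: THE ORACLE COMPLEXITY OF TRAINING A LAYER WITHOUT SEEING ITS INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizers such as AXIOM and K-FAC read the activations that enter a layer, whereas Adam, Shampoo and Muon see only the gradient of its weights. We determine what this extra information is worth on smooth nonconvex losses. Let $d$ be the input width, $\kappa$ the condition number of the activation covariance, and $N=L\Delta/\epsilon^2$ the classical nonconvex complexity, measured at the output of the layer. Activation-conditioned momentum reaches stationarity in $O(N)$ passes for every $\kappa$. We prove that the best deterministic gradient-only optimizer, with unlimited memory and computation, needs

$$\tilde\Theta\big(\min\{\kappa^{3/4}N,\ \sqrt\kappa\,N+d\}\big)$$

passes, once $N$ and $d$ exceed polylogarithmic thresholds. A factor $\sqrt\kappa$ therefore persists even when the number of gradients observed is exponential in $d$. The cost of learning the geometry becomes additive if the loss is convex. Up to a factor $\log\kappa$, it also becomes additive if the optimizer may probe at random.

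## 1 INTRODUCTION

The gradient of a linear layer is the product of two factors, the input activations and the signal propagated back to the output. Most optimizers receive only the product. A growing family also reads the factors, and uses the activations to shape the update. AXIOM (Anonymous, 2027) does so by fitting its momentum matrix as an associative memory from activations to back-propagated signals.

The AXIOM paper reports gains that grow with the heterogeneity of the activations. Its convergence theorem has the same form as that of SGD, so it cannot account for such gains. The paper also leaves open whether the approach can be carried over when activations are inaccessible. There is reason to think it can, since the activations are encoded in every gradient. For the squared loss, $d+1$ gradients reveal their covariance exactly.

We study the question behind both points: *How many more passes does the best possible optimizer need if it cannot see the activations?* **First**, we show that a batched AXIOM update has optimal complexity, independent of the activation geometry. **Second**, as our main result, we determine the complexity of deterministic gradient-only optimization up to logarithms.

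Our contributions are the following.

- We prove a lower bound of order $\min\{\kappa^{3/4}N,\sqrt\kappa N+d/\log d\}$ for every deterministic gradient-only method (Theorem 2). This covers full-batch Adam, Shampoo, Muon and BFGS under any tuning.
- We match it with two algorithms. One learns an input-side preconditioner, and is optimal up to a constant for narrow inputs. The other uses only momentum and a line search, and is optimal up to logarithms for wide inputs.
- We show that the persistent factor $\sqrt\kappa$ requires both nonconvexity and determinism (Theorems 3 and 4).

## 2 Related Work

**Activation-Conditioned Optimization.** K-FAC (Martens & Grosse, 2015), FOOF (Benzing, 2022) and Newton–Muon (Du & Su, 2026) precondition with the activation covariance. Following Behrouz et al. (2025), AXIOM and Hong & Qu (2026) write activations into the momentum by a delta rule. Hong & Qu identify its fixed point with a regularized, input-whitened gradient, and our Theorem 1 is an elementary use of this mechanism.

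**Separations Between Optimizers.** Du & Su (2026) separate Newton–Muon from a class of finite-step methods in a random-teacher model. Tao et al. (2026) separate Muon from SGD with and without momentum. Lower bounds for linear regression (Nemirovski & Yudin, 1983; Braverman et al., 2020) apply to general gradient methods, but cannot exceed order $d$. We know of no earlier tight comparison between the two oracles on nonconvex losses.

**Learning a Preconditioner.** The closest algorithmic work is multidimensional backtracking (Kunstner et al., 2023). It uses convexity to compete with the best diagonal preconditioner within a factor $\sqrt{2d}$. Online scaling (Gao et al., 2025) competes with the best preconditioner asymptotically. Our Algorithm 1 shares the idea of learning from rejected steps. Its trace and determinant analysis descends from Byrd & Nocedal (1989), and resembles log-determinant metric learning (Davis et al., 2007). Random curvature probes are used by Li (2018), and candidate elimination goes back to Littlestone (1988).

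**Nonconvex Acceleration.** Our momentum method restarts on sufficient decrease and certifies stationarity by averaging nearby gradients. Related devices appear in Li & Lin (2022) and Cutkosky et al. (2023). Replacing convexity by a bisection along the momentum direction is in the spirit of Hinder et al. (2020).

**Lower-Bound Techniques.** We use zero-chains and resisting oracles (Carmon et al., 2020). Slowing a chain by stiff blocks appears in Carmon et al. (2021) and Zhou (2026), and smooth interpolation appears in Drori & Shamir (2020). Our chain must also have polylogarithmic gradients, and its stiff part must be exactly constant along a subspace. Gaps between deterministic and randomized methods are known in nonsmooth (Jordan et al., 2023; Kornowski, 2026) and zeroth-order optimization (Peng et al., 2026).

## 3 The Value of Activations

### 3.1 Motivation and Model

A layer with weights $W\in\mathbb R^{m\times d}$ receives a fixed matrix $X\in\mathbb R^{d\times n}$, whose columns are examples, tokens or unfolded patches. The rest of the network defines a loss $\mathcal L$, so that

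$$f(W)=\mathcal L(WX),\qquad U=\nabla\mathcal L(WX),\qquad G=\nabla f(W)=UX^\top .$$

Write $\|\cdot\|$ for the Frobenius norm and $\|V\|_A^2=\operatorname{tr}(VAV^\top)$. We assume that $\nabla\mathcal L$ is $L$-Lipschitz, that $\mathcal L(0)-\inf\mathcal L\le\Delta$, and that

$$I\preceq H:=XX^\top\preceq\kappa I .$$

The ideal associative memory is $M_\star=\arg\min_M\|MX-U\|=GH^{-1}$. We call $W$ *stationary* if this memory has little left to retrieve:

$$\|M_\star X\|=\|G\|_{H^{-1}}\le\epsilon .$$

This quantity is unchanged by invertible linear changes of the input coordinates, and equals $\|U\|$ when $X$ is square. If it exceeds $\epsilon$, the step $-M_\star/L$ lowers the loss by more than $\epsilon^2/(2L)$.

We rescale so that $L=\epsilon=1$ and $\Delta=N$. Then

$$\|\nabla f(W)-\nabla f(W')\|_{H^{-1}}\le\|W-W'\|_H,\qquad f(0)-\inf f\le N. \tag{1}$$

Conversely, every $f$ satisfying (1) arises from $X=H^{1/2}$ and $\mathcal L(Z)=f(ZH^{-1/2})$. Two consequences of (1) are

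$$\|\nabla f(W)-\nabla f(W')\|_{H^{-1}}\le\sqrt\kappa\,\|W-W'\|,\qquad \|\nabla f(W)-\nabla f(W')\|\le\kappa\|W-W'\|. \tag{2}$$

A query is one forward and backward pass. An *activation-conditioned* method receives $f(W)$, $U$ and $X$. A *gradient-only* method receives $f(W)$ and $G$. Both know $N,\kappa,d,m$.

A method *succeeds* if it returns a probability vector on its queried points under which $\|\nabla f\|_{H^{-1}}^2$ has mean at most one. Let $\mathsf T(N,\kappa,d)$ be the least $T$ such that, for every $m$, some deterministic gradient-only method succeeds on all instances within $T$ queries. By (2), gradient descent gives $\mathsf T=O(\kappa N)$.

Throughout, $N\ge1$ and $\kappa\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 The Closed-Form Update Is Optimal

Apply the AXIOM objective to the whole activation matrix, and omit Adam's second moment. With $\alpha,\eta>0$, $\gamma=2\alpha+1/\eta$ and $M_0=W_0=0$, this gives

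$$\begin{aligned}M_{t+1}&=\arg\min_M\ \|MX-U_t\|^2+\alpha\|M\|^2+\tfrac1{2\eta}\|M-M_t\|^2=(M_t/\eta+2G_t)(2H+\gamma I)^{-1},\\ W_{t+1}&=W_t-M_{t+1}.\end{aligned} \tag{3}$$

**Theorem 1 (With Activations; proof in Appendix A).** *If $\gamma\le1/2$, update (3) satisfies*

$$\frac1T\sum_{t<T}\|G_t\|_{H^{-1}}^2\le\frac{8N}{3T}.$$

*Every deterministic activation-conditioned method needs $\Omega(N)$ queries in the worst case.*

### 3.3 Complexity Without Activations

**Theorem 2 (Main Theorem; proof in Appendices B–F).** *For all $N,\kappa,d$,*

$$\mathsf T(N,\kappa,d)\le C\min\big\{\kappa^{3/4}N\log^{3/2}\kappa,\ \ \sqrt\kappa\,N+d\log^2\kappa\big\}.$$

*If $\kappa\ge16$, $N\ge C\log^6\kappa$ and $d\ge C\log(\kappa N)$, then*

$$\mathsf T(N,\kappa,d)\ge c\min\big\{\kappa^{3/4}N,\ \ \sqrt\kappa\,N+d/\log d\big\}.$$

*The lower bound holds even if the method need only query a stationary point, without identifying it.*

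The lower bound comes from choosing the activations after the run. The adversary first answers all queries from a hard function. It then selects a covariance under which every difference between two queries is long, while every observed gradient correlates with a direction of low activation energy. An interpolation lemma supplies a loss consistent with both. That loss has a small initial gap only if the observed gradients are small, which is why we build the hard function on a binary tree.

### 3.4 Algorithm

Algorithm 1 attains the second upper bound. It keeps a matrix $B$ in place of $H$. When a step is rejected, it finds a matrix $Y$ that is certifiably small in the hidden norm. It then adds $Y^\top Y$ to $B$ and *subtracts* $G^\top G$. The determinant of $B$ grows geometrically, while $\operatorname{tr}(BH^{-1})$ can grow only at stationary points.

**Algorithm 1** Preconditioning from Rejected Steps

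**Require:** $\tau=1/(8\sqrt\kappa)$, $W=0$, $B=I$

1. Set $G=\nabla f(W)$. If $G=0$, return $W$. Otherwise set $D=GB^{-1}/\|G\|_{B^{-1}}^2$.
2. If $\|D\|\ge2$, set $Y=D/\|D\|$ and go to line 5.
3. If $f(W-\tau D)\le f(W)-\tau/4$, set $W\leftarrow W-\tau D$ and go to line 1.
4. Bisect for $s\in[0,\tau]$ such that $G'=\nabla f(W-sD)$ has $\langle G',D\rangle\le1/2$. Set $Y=4(G-G')$.
5. Set $b=1/(4\|G\|_{B^{-1}}^2)$ and $B\leftarrow B+b\,(Y^\top Y-G^\top G)$. Record $(W,b)$.
6. If fewer than $d\log\kappa/\log(3/2)$ pairs are recorded, go to line 1. Otherwise return the recorded points with probabilities proportional to $b$.

## 4 Further Results and Discussion

### 4.1 Convexity

**Theorem 3 (Convex Losses; proof in Appendix B.3).** *If $f$ is convex, a variant of Algorithm 1 succeeds within $32N+O(d\log\kappa)$ queries.*

### 4.2 Randomization

**Theorem 4 (Random Probes; proof in Appendix G).** *There is a randomized gradient-only method that makes at most $CN\log\kappa+(d\kappa)^C$ queries and, on every instance, queries a stationary point with probability at least $2/3$.*

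### 4.3 Discussion

Table 1: Queries to stationarity, under the hypotheses of Theorem 2. Tildes hide powers of $\log(\kappa N)$.

| Information | Regime | Queries |
|---|---|---|
| Activations | any $d$ | $\Theta(N)$ |
| Gradients, deterministic | $d\le\sqrt\kappa N/\log^2\kappa$ | $\Theta(\sqrt\kappa\,N)$ |
| Gradients, deterministic | intermediate $d$ | $\tilde\Theta(d)$ |
| Gradients, deterministic | $d\ge\kappa^{3/4}N$ | $\tilde\Theta(\kappa^{3/4}N)$ |
| Gradients, deterministic | convex loss | $O(N+d\log\kappa)$ |
| Gradients, randomized | any $d$ | $O(N\log\kappa)+(d\kappa)^{O(1)}$ |

Table 1 supports three conclusions. **First**, the AXIOM heterogeneity hypothesis holds in a minimax sense, with $\kappa$ as the measure of heterogeneity. Up to logarithms, the advantage over deterministic methods ranges from $\sqrt\kappa$ to $\kappa^{3/4}$ as the input widens. **Second**, least squares is a misleading model for this comparison, because on convex losses the geometry is paid for only once. **Third**, random probing can recover what deterministic processing of gradients cannot. For $d=\Theta(\log(\kappa N))$ and $N$ at least a large power of $\kappa$, it saves a factor $\Omega(\sqrt\kappa/\log\kappa)$.

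## 5 Limitations

The results concern one layer with fixed inputs, exact gradients and known spectral bounds. The lower bound carries over to any noise model that admits zero noise, but we prove no stochastic upper bound. Theorem 1 concerns update (3), which solves a $d\times d$ system. It does not cover the rank-one implementation with Adam's denominator.

The hard losses couple the columns of $WX$, as pooling, attention and batch normalization do. We do not realize them by a particular architecture, and losses that are sums over columns may be easier. As usual for dimension-free lower bounds, the hard layer has at least as many weights as there are queries.

The method of Theorem 4 uses exponential computation and does not identify its stationary query. The exact randomized complexity remains open.

## 6 Summary and Conclusions

Access to activations changes the oracle complexity of smooth nonconvex optimization. With them, an associative-memory update needs $\Theta(N)$ passes. Without them, deterministic methods need $\tilde\Theta(\min\{\kappa^{3/4}N,\sqrt\kappa N+d\})$. In this model, the guarantee of activation-conditioned momentum cannot be reproduced deterministically from gradients. It can be reproduced on convex losses at an additive cost, and nearly so on all losses by randomization.

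## Reproducibility Statement

The paper contains no experiments. Appendices A–G give complete proofs, including proofs of the two standard lemmas in Appendix F.1.

## A Convergence with Activations

Put $E_t=M_{t+1}-G_tH^{-1}$. By (3),

$$E_t(2H+\gamma I)=M_t/\eta-\gamma G_tH^{-1}.$$

Since $1/\eta\le\gamma\le1/2$ and $H\succeq I$, this gives $\|E_t\|_H\le\frac15(\|M_t\|_H+\|G_t\|_{H^{-1}})$.

Let $e^2=\sum_{t<T}\|E_t\|_H^2$ and $g^2=\sum_{t<T}\|G_t\|_{H^{-1}}^2$. We have $M_0=0$ and $\|M_{t+1}\|_H\le\|E_t\|_H+\|G_t\|_{H^{-1}}$. Minkowski's inequality gives $e\le(e+2g)/5$, that is, $e\le g/2$. By (1),

$$f(W_{t+1})-f(W_t)\le-\langle G_t,M_{t+1}\rangle+\tfrac12\|M_{t+1}\|_H^2=-\tfrac12\|G_t\|_{H^{-1}}^2+\tfrac12\|E_t\|_H^2 .$$

Summing yields $3g^2/8\le N$.

For the lower bound take $X=I$, so that $U=G$ and the two oracles coincide. The claim is then the $\Omega(L\Delta/\epsilon^2)$ bound of Carmon et al. (2020) for $L$-smooth functions in unrestricted dimension. It also follows by rescaling Lemma 3 and applying Lemma 5 below. □

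## B Analysis of Algorithm 1

### B.1 Rejected Steps

**Lemma 1.** *Line 4 takes $O(\log\kappa)$ queries. Whenever line 5 is reached,*

$$\|Y\|_{H^{-1}}\le1,\qquad\langle Y,D\rangle\ge2. \tag{4}$$

*Proof.* If $Y$ comes from line 2, then (4) follows from $H\succeq I$.

Otherwise $\|D\|<2$, and $\phi(s)=f(W-sD)+s/4$ satisfies $\phi(\tau)>\phi(0)$. Bisect, always keeping an interval on which $\phi$ has positive increment, until its length is at most $1/(16\kappa)$. This interval contains a point where $\phi'>0$, and $\phi'$ is $4\kappa$-Lipschitz. Its right endpoint therefore has $\phi'\ge-1/4$, which means $\langle G',D\rangle\le1/2$.

Since $\langle G,D\rangle=1$, we get $\langle Y,D\rangle\ge2$. By (2), $\|Y\|_{H^{-1}}\le8\sqrt\kappa\,\tau=1$. □

### B.2 The Potential

**Lemma 2.** *Under (4), line 5 keeps $B\succ0$ and multiplies $\det B$ by at least $3/2$.*

*Proof.* The matrix $bB^{-1/2}G^\top GB^{-1/2}$ is positive semidefinite with trace $1/4$. Hence $B'=B-bG^\top G$ satisfies $0\prec B'\preceq B$ and $\det B'\ge\frac34\det B$.

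Since $\|D\|_B=1/\|G\|_{B^{-1}}$, Cauchy–Schwarz and (4) give $b\|Y\|_{B^{-1}}^2\ge1$. Thus

$$\det(B'+bY^\top Y)\ge\big(1+b\|Y\|_{B'^{-1}}^2\big)\det B'\ge2\det B'.\qquad\square$$

At termination $\det B\ge\kappa^d\ge\det H$. The AM–GM inequality gives $\operatorname{tr}(BH^{-1})\ge d\ge\operatorname{tr}H^{-1}$. Summing the recorded updates,

$$0\le\operatorname{tr}(BH^{-1})-\operatorname{tr}H^{-1}=\sum_ib_i\big(\|Y_i\|_{H^{-1}}^2-\|G_i\|_{H^{-1}}^2\big)\le\sum_ib_i\big(1-\|G_i\|_{H^{-1}}^2\big).$$

So the algorithm succeeds. It accepts at most $4N/\tau$ steps and reaches line 5 only $O(d\log\kappa)$ times. The total is $32\sqrt\kappa N+O(d\log^2\kappa)$ queries.

### B.3 Proof of Theorem 3

Take $\tau=1/8$ and delete line 2. Replace line 4 by

$$G'=\nabla f(W-\tau D),\qquad r=\langle G-G',D\rangle,\qquad Y=(G-G')/\sqrt{\tau r}.$$

If line 3 rejects, convexity gives $\tau\langle G',D\rangle\le f(W)-f(W-\tau D)<\tau/4$. Hence $r>3/4$ and $\langle Y,D\rangle=\sqrt{r/\tau}\ge2$.

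Cocoercivity of the gradient of a smooth convex function gives $\|G-G'\|_{H^{-1}}^2\le\tau r$. So (4) holds and Appendix B.2 applies, now with one query per trial step. □

## C The Dimension-Free Upper Bound

Set

$$s_\star=\log(5\kappa),\qquad q=\Big\lfloor\big(\sqrt\kappa/(s_\star+2)\big)^{1/2}\Big\rfloor,\qquad E=\frac{q^2}{16\kappa}.$$

If $q=0$, then $\kappa$ is bounded and gradient descent suffices. Otherwise the method runs in epochs, the first from the origin.

An epoch starts at a point $W_0$ with $S_0=0$. For $t=0,\dots,q-1$, let $\phi(s)=f(W_t-sS_t/\kappa)-f(W_t)$. Find $s\in[0,s_\star]$ with

$$\phi(s)-\phi'(s)\le E/q. \tag{5}$$

Then set

$$Z_t=W_t-sS_t/\kappa,\qquad G_t=\nabla f(Z_t),\qquad W_{t+1}=Z_t-G_t/\kappa,\qquad S_{t+1}=S_t+G_t,$$

and query $W_{t+1}$. As soon as any queried point has value at most $f(W_0)-E$, start a new epoch there. If an epoch finishes without this happening, return its starting point.

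**Energy.** Let $\mathcal E_t=f(W_t)+\|S_t\|^2/(2\kappa)$. By (2), $f(W_{t+1})\le f(Z_t)-\|G_t\|^2/(2\kappa)$. Since $\phi'(s)=-\langle G_t,S_t\rangle/\kappa$,

$$\mathcal E_{t+1}\le\mathcal E_t+\phi(s)-\phi'(s)\le\mathcal E_t+E/q.$$

As long as the epoch continues, $f(W_t)>f(W_0)-E$. Therefore

$$f(W_t)\le f(W_0)+E,\qquad\|S_t\|\le2\sqrt{\kappa E}=q/2,\qquad\|G_{t-1}\|\le q. \tag{6}$$

**Line search.** For $t=0$ take $s=0$. For $t\ge1$ put $\chi(s)=e^{-s}(\phi(s)-E/(2q))$. Unless the query at $s_\star$ ends the epoch, (6) gives $\phi(s_\star)\ge-2E$. Since $4q+1\le5\kappa$, it follows that $\chi(s_\star)\ge\chi(0)$.

Bisect, keeping an interval on which $\chi$ has nonnegative increment. It contains a point with $\chi'\ge0$, that is, with $\phi-\phi'\le E/(2q)$.

By (2) and (6), $\phi'$ is $4E$-Lipschitz. Also $\|\nabla f(W_t)\|\le2\|G_{t-1}\|\le2q$, so $|\phi'(0)|\le16E$. Hence $\phi-\phi'$ is $(20+4s_\star)E$-Lipschitz on $[0,s_\star]$. After $O(\log\kappa)$ bisections, both endpoints satisfy (5).

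**Correctness.** In a finished epoch, (6) gives

$$\|Z_t-W_0\|\le\frac{(s_\star+2)q^2}{2\kappa}\le\frac1{2\sqrt\kappa}.$$

By (2), $\|G_t-\nabla f(W_0)\|_{H^{-1}}\le1/2$ for every $t$. Averaging over $t$ gives $\|\nabla f(W_0)\|_{H^{-1}}\le\|S_q\|/q+1/2\le1$.

There are at most $N/E+1$ epochs, each of $O(q\log\kappa)$ queries. The total is $O(\kappa^{3/4}N\log^{3/2}\kappa)$. □

## D A Zero-Chain with Small Gradients

Split the coordinates of a differentiable function into ordered groups. The function is a *zero-chain* if, at every point that vanishes on all groups $\ge i$, its gradient vanishes on all groups $>i$. We call a function $C$-smooth if its Euclidean gradient is $C$-Lipschitz.

Let $J=2^h-1$. Label a complete binary tree by $1,\dots,J$ in left-to-right order, so that each node comes after its left subtree and before its right subtree. Let $l(u)$ be the height of $u$, with leaves at height one.

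Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $x\in\mathbb R^J$ define

$$w_l=3\cdot2^l/l^2>2,\qquad\theta_u=\sigma(x_u/w_{l(u)}),\qquad\theta_0=1,\qquad\omega_v(x)=\theta_{v-1}\prod_{\substack{u\text{ ancestor of }v\\u<v}}\theta_u .$$

**Lemma 3.** *There is a $C$-smooth $F:\mathbb R^J\to\mathbb R$ with the following properties.*

1. *$F(0)-\inf F\le CJ$, and $\|\nabla F\|\le Ch^3$ everywhere.*
2. *If $x_u=0$ for all $u\ge v$, then $\partial_vF(x)=-\omega_v(x)$. In particular, $F$ is a zero-chain with singleton groups.*
3. *If $x_J=0$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* **Construction.** Fix a smooth nondecreasing $\psi:\mathbb R\to[0,5]$ with $\psi'=1$ on $[-1,2]$ and $\psi'=0$ outside $[-2,3]$. Put

$$\rho_l(t)=\int_{-\infty}^t\sigma(s)\,\sigma(2w_l+2-s)\,ds,\qquad r_0=0,\qquad r_l=2r_{l-1}+2w_l+5.$$

Then $0\le\rho_l\le2w_l$, and $\rho_l'=1$ on $[2,2w_l]$. Since $\sum_lw_l2^{-l}<\infty$, we have $r_l\le C2^l$.

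For a node $u$ of height $l$ with left and right children $u^-$ and $u^+$, define

$$\varphi_u=\rho_l(x_u)+r_{l-1}\theta_u+\theta_{u-1}\psi(x_u),\qquad p_u=\varphi_u+(1-\theta_u)p_{u^-}+\theta_up_{u^+},$$

where absent children contribute zero. Induction gives $0\le p_u\le r_l$. Let $p$ be the function at the root, let $x_-=\max(-x,0)$ coordinatewise, and set

$$F(x)=2\sqrt{1+\|x_-\|^2}-p(x).$$

The first term is $2$-Lipschitz, $2$-smooth and nonincreasing in each coordinate.

Consider a random walk from the root that turns right at $u$ with probability $\theta_u$. Let $\pi_u$ be the probability that it visits $u$. Then $p=\sum_u\pi_u\varphi_u$, and the $\pi_u$ sum to one at each height. Writing $\theta_u'$ for the derivative in $x_u$,

$$\partial_up=\pi_u\Big[\theta_u'\,(r_{l-1}+p_{u^+}-p_{u^-})+\rho_l'(x_u)+\theta_{u-1}\psi'(x_u)\Big]+\pi_{u+1}\theta_u'\,\psi(x_{u+1}). \tag{7}$$

The last term is absent for $u=J$. All terms in (7) are nonnegative.

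**Property 1.** The gap is at most $r_h\le CJ$. Since $\theta_u'r_l\le Cl^2$, summing (7) by height gives $\|\nabla p\|_1\le Ch^3$.

**Smoothness.** The same computation in a subtree gives $\|\nabla p_u\|_1\le Cl^3$. Here the one variable preceding the subtree adds only a constant. Also

$$\|\nabla\pi_u\|_1\le C\sum_{i>l}1/w_i\le Cl^22^{-l}.$$

Hence the gradient of $\pi_u\theta_u'(r_{l-1}+p_{u^+}-p_{u^-})$ has $\ell_1$-norm at most

$$C\big(l^42^{-l}+r_l/w_l^2+l^3/w_l\big)\le C.$$

The other terms of (7) are products of bounded functions whose gradients have bounded $\ell_1$-norm. So the symmetric matrix $\nabla^2p$ has bounded absolute row sums, and hence bounded operator norm.

**Property 2.** At $x_v=0$, formula (7) gives $\partial_vF=-\pi_v\theta_{v-1}$. If all later coordinates vanish, the factors $1-\theta_u$ in $\pi_v$ equal one, leaving $-\omega_v(x)$. This is zero if $x_{v-1}=0$ as well, which is the zero-chain property.

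**Property 3.** Both terms of $F$ have nonpositive partial derivatives, so they cannot cancel. If some $x_u<-1$, the first term has gradient norm at least $\sqrt2$.

Otherwise walk down from the root, turning left if $x_u<2$ and right if $x_u>2w_{l(u)}$. Every node reached has $\pi_u=1$. If neither rule applies at some node, then $\rho_l'(x_u)=1$ and $\partial_up\ge1$.

It remains to treat a walk that leaves the tree. Since $x_J=0$, it turns left somewhere. Let $v$ be the last node where it does, so that $-1\le x_v<2$. If $v$ is not a leaf, the walk goes on to $v-1$ and turns right there. If $v>1$ is a leaf, then $v-1$ is an ancestor at which it turned right. In all cases $\theta_{v-1}=1$, so $\partial_vp\ge\psi'(x_v)=1$. □

## E Delaying the Chain

The next lemma makes each link take $k+1$ queries. The added term is constant along a subspace, so the derivatives along that subspace are those of $F$.

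**Lemma 4.** *For every integer $k\ge1$ there are a dimension $n_0\le3kJh$, a function $\tilde F(\zeta)=F(x)+\Omega(\zeta)$ of $\zeta=(x,y,z)\in\mathbb R^{n_0}$, and a linear map $R:\mathbb R^J\to\mathbb R^{n_0}$ with the following properties.*

1. *$\tilde F$ is a zero-chain with $(k+1)J$ groups, the last being $x_J$.*
2. *$\Omega$ is $Ck^2$-smooth, $|\Omega|\le J$, and $\|\nabla\Omega\|^2\le Ck^2J$.*
3. *$\|R\|_{\rm op}^2\le3$ and $R^\top\nabla\tilde F(\zeta)=\nabla F(x)$.*

*Proof.* **Construction.** Let $S_v$ be the set of nodes on which $\omega_v$ depends. Then $|S_v|\le h$, and all its elements precede $v$. A node $u$ lies in $S_v$ only if $v=u+1$ or $v$ is in the right subtree of $u$. This happens for at most $2^{l(u)}$ values of $v$.

Write $\omega_v(x)=\bar\omega_v\big((2^{-l(u)/2}x_u)_{u\in S_v}\big)$. The function $\bar\omega_v$ is a product of $[0,1]$-valued factors, at most two of each height. The first and second derivatives of a factor of height $l$ are $O(l^22^{-l/2})$. These bounds are summable, so $\bar\omega_v$ has gradient and Hessian bounded by $C$.

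Introduce variables $y_{v,j}$ and $z_{v,j,u}$ for $v\le J$, $j\le k$ and $u\in S_v$. With the convention $y_{v,k+1}=x_v/\sqrt k$, set

$$a_{v,j}=\big(2^{-l(u)/2}x_u-\sqrt k\,z_{v,j,u}\big)_{u\in S_v},\qquad b_{v,j}=k^{3/2}(y_{v,j+1}-y_{v,j}),$$

$$\Omega=\frac1k\sum_{v=1}^J\sum_{j=1}^k\bar\omega_v(a_{v,j})\sin b_{v,j}.$$

**Property 2.** Clearly $|\Omega|\le J$. As a function of $(a,b)$, $\Omega$ has Hessian norm at most $C/k$ and squared gradient norm at most $CJ/k$. By the count above, the linear map $\Lambda:\zeta\mapsto(a,b)$ satisfies

$$\|\Lambda\zeta\|^2\le2k\|x\|^2+2k\|z\|^2+4k^3\|y\|^2+4k^2\|x\|^2\le6k^3\|\zeta\|^2.$$

The chain rule gives the remaining two bounds.

**Property 3.** Let $R\xi$ have coordinates

$$x=\xi,\qquad y_{v,j}=\xi_v/\sqrt k,\qquad z_{v,j,u}=2^{-l(u)/2}\xi_u/\sqrt k.$$

Then $\|R\xi\|^2\le3\|\xi\|^2$ and $\Lambda R=0$. Hence $R^\top\nabla\Omega=0$.

**Property 1.** Let group $(v,j)$ consist of $y_{v,j}$ and all $z_{v,j,u}$. For $v=1,\dots,J$ in turn, list the groups $(v,1),\dots,(v,k),x_v$. Suppose that a group, its predecessor and all later groups vanish. We must show that the gradient vanishes on that group.

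For a group $(v,j)$ we have $b_{v,j}=0$, so the $z$-derivatives vanish. If $j\ge2$, then also $b_{v,j-1}=0$, and the $y$-derivative is $\sqrt k\,(\omega_v(x)-\omega_v(x))=0$. If $j=1$, it is $-\sqrt k\,\omega_v(x)$, which vanishes because $x_{v-1}=0$.

For the group $x_v$, the term $(v,k)$ of $\Omega$ contributes $\omega_v(x)$. Terms with larger $v$ contribute nothing, because their sines vanish. By Lemma 3, $F$ contributes $-\omega_v(x)$, and the sum is zero. □

## F Proof of the Lower Bound

### F.1 Two Standard Lemmas

The first is the resisting oracle of Nemirovski & Yudin (1983) and Carmon et al. (2020).

**Lemma 5.** *Let $\Phi$ be a zero-chain on $\mathbb R^{n_0}$ with $T$ groups, and let $n_1\ge n_0+T$. For every deterministic method there is an isometry $Q:\mathbb R^{n_0}\to\mathbb R^{n_1}$ such that, on $\Phi(Q^\top\cdot)$, each of the first $T$ queries $w$ has $Q^\top w$ vanishing on the last group.*

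*Proof.* After query $t$, choose the columns of group $t$ orthonormal, and orthogonal to all earlier columns and all queries so far. Later columns will also be orthogonal to query $t$. By the zero-chain property, the answer to query $t$ depends only on columns already chosen. □

The second is a form of the extension theorem of Wells (1973), with a lower bound as in Drori & Shamir (2020). The envelope construction is due to Azagra et al. (2018).

**Lemma 6.** *Suppose finitely many triples $(W_i,f_i,G_i)$ satisfy, for all $i,j$ and $V=W_j-W_i$,*

$$\|G_j-G_i\|_{H^{-1}}\le\tfrac12\|V\|_H,\qquad\big|f_j-f_i-\tfrac12\langle G_i+G_j,V\rangle\big|\le\tfrac18\|V\|_H^2. \tag{8}$$

*Then some $f$ with the smoothness property in (1) has $f(W_i)=f_i$, $\nabla f(W_i)=G_i$, and*

$$f\ge\beta:=\min_i\big(f_i-\tfrac12\|G_i\|_{H^{-1}}^2\big).$$

*Proof.* Change variables so that $H=I$. Let

$$q_i^\pm(W)=f_i+\langle G_i,W-W_i\rangle\pm\tfrac12\|W-W_i\|^2 .$$

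At $W=(W_i+W_j)/2+Z$, condition (8) gives

$$q_i^+-q_j^-=f_i-f_j+\tfrac12\langle G_i+G_j,V\rangle+\langle G_i-G_j,Z\rangle+\|Z\|^2+\tfrac14\|V\|^2\ge\big(\tfrac14-\tfrac18-\tfrac1{16}\big)\|V\|^2\ge0.$$

Let $\Psi$ be the convex envelope of $q=\min_iq_i^++\frac12\|\cdot\|^2$, and put $f=\Psi-\frac12\|\cdot\|^2$. The functions $q_j^-+\frac12\|\cdot\|^2$ and $\beta+\frac12\|\cdot\|^2$ are convex minorants of $q$. Hence $f\ge\beta$ and $q_j^-\le f\le q_j^+$, which gives the interpolation.

The inequality $q(W+Z)+q(W-Z)\le2q(W)+2\|Z\|^2$ passes to $\Psi$, by translating every point of a convex combination by $\pm Z$. Thus $\Psi$ has Lipschitz gradient and $0\preceq\nabla^2\Psi\preceq2I$ almost everywhere. So $f$ is $1$-smooth. □

If the triples come from a Euclidean $K$-smooth function, the absolute value in (8) is at most $K\|V\|^2/2$. Fix an absolute constant $C_0$ such that $F$ is $C_0$-smooth and $\tilde F$ is $C_0k^2$-smooth. Put

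$$\delta=32C_0/\sqrt\kappa .$$

In both constructions below, $J\le c_1\sqrt\kappa N$ for a small absolute constant $c_1$, and the interpolant will satisfy

$$f(0)-\inf f\le C\big(J/\sqrt\kappa+h^6\big). \tag{9}$$

Since $h\le C\log(\kappa N)$, the right side is at most $N$ when $c_1$ is small and $N/\log^6\kappa$ is large enough.

### F.2 Narrow Inputs

Let $J=2^h-1$ be maximal subject to $J\le c_1\sqrt\kappa N$, and take $m=2J$. Apply Lemma 5 to the first columns of the queries, answering from

$$f_0(W)=4\delta\,F(Q^\top We_1/\delta).$$

This function is $(\sqrt\kappa/8)$-smooth. Let $(W_i,f_i,G_i)$ be its data at the origin and at the first $J$ queries. By Lemma 3, $G_i=g_ie_1^\top$ with $4\le\|g_i\|\le Ch^3$.

**Choice of activations.** Two independent uniform sign vectors in $\mathbb R^{d-1}$, scaled to unit length, have inner product above $1/2$ with probability at most $e^{-(d-1)/8}$. Since $d\ge C\log(\kappa N)$, a union bound gives $J^2+1$ unit vectors $b\perp e_1$ with pairwise inner products at most $1/2$.

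The corresponding unit vectors $a=(e_1+b)/\sqrt2$ have pairwise inner products in $[0,3/4]$. For two distinct such vectors and any $V$,

$$\|Va\|^2+\|Va'\|^2\le\tfrac74\|V\|^2 .$$

So each $V$ has $\|Va\|^2>\frac78\|V\|^2$ for at most one $a$. Up to sign, there are at most $J^2$ nonzero differences $V=W_j-W_i$. Hence some $a$ satisfies $\|Va\|^2\le\frac78\|V\|^2$ for all of them. Set

$$H=aa^\top+\kappa(I-aa^\top).$$

Then $\|V\|_H^2\ge\kappa\|V\|^2/8$ for every difference.

**Interpolation.** We have $\|G_j-G_i\|_{H^{-1}}\le\sqrt\kappa\|V\|/8\le\|V\|_H/2$. The absolute value in (8) is at most

$$\frac{\sqrt\kappa}{16}\|V\|^2\le\frac{\|V\|_H^2}{2\sqrt\kappa}\le\frac18\|V\|_H^2 .$$

Lemma 6 gives an interpolant $f$, and Lemma 3 shows that it satisfies (9). So $(f,H)$ is an admissible instance.

The method is deterministic, so it makes the same $J$ queries on $f$ as on $f_0$. At each of them $\|G_i\|_{H^{-1}}\ge\|G_ia\|\ge4/\sqrt2>1$. Therefore $\mathsf T>J\ge c\sqrt\kappa N$.

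### F.3 Wide Inputs

If $d/\log d\le\sqrt\kappa N$, Appendix F.2 already proves the theorem. Otherwise take $m=1$, and treat weights and gradients as vectors in $\mathbb R^d$. Let $k=\lfloor\kappa^{1/4}\rfloor$. Let $J=2^h-1$ be maximal subject to $J\le c_1\sqrt\kappa N$ and $8kJh\le d$. Then

$$T:=(k+1)J\ge c\min\{\kappa^{3/4}N,\ d/\log d\},\qquad 2n_0+T\le d .$$

Apply Lemma 5, answering from $f_0(W)=4\delta\,\tilde F(Q^\top W/\delta)$. This function is $(\kappa/8)$-smooth. Let $(W_i,f_i,G_i)$ be its data at the origin and at the first $T$ queries. Let $x^{(i)}$ be the $x$-part of $Q^\top W_i/\delta$, so that $x^{(i)}_J=0$.

**Choice of activations.** Choose an isometry $Q':\mathbb R^{n_0}\to\mathbb R^d$ whose range is orthogonal to the range of $Q$ and to all queries. Define

$$\Gamma=(Q+Q')R,\qquad H^{-1}=\tfrac1\kappa I+\tfrac1{12}\Gamma\Gamma^\top .$$

Since $\|\Gamma\|_{\rm op}^2\le6$, we have $I\preceq H\preceq\kappa I$.

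For $V=W_j-W_i$, the vector $Y=V-Q'Q^\top V$ satisfies $\Gamma^\top Y=0$, $\langle Y,V\rangle=\|V\|^2$ and $\|Y\|^2\le2\|V\|^2$. From $\langle Y,V\rangle\le\|Y\|_{H^{-1}}\|V\|_H$ we obtain

$$\|V\|_H^2\ge\kappa\|V\|^2/2.$$

**Interpolation.** Lemma 4 gives $\Gamma^\top G_i=4\nabla F(x^{(i)})$. Hence

$$\|G_j-G_i\|_{H^{-1}}\le\frac{\|G_j-G_i\|}{\sqrt\kappa}+\|\Gamma^\top(G_j-G_i)\|\le\frac{\sqrt\kappa}4\|V\|\le\frac12\|V\|_H .$$

The absolute value in (8) is at most $\kappa\|V\|^2/16\le\|V\|_H^2/8$. So Lemma 6 applies. By Lemmas 3 and 4,

$$f_0(0)-f_i\le C\delta J,\qquad\|G_i\|_{H^{-1}}^2\le C\big(h^6+k^2J/\kappa\big),$$

which gives (9).

The method makes the same $T$ queries on the interpolant, and each has $\|G_i\|_{H^{-1}}^2\ge16/12>1$. Therefore $\mathsf T>T$. Together with Appendix F.2, this proves the lower bound of Theorem 2. □

## G Random Probes

The method keeps a finite set of candidate covariances. It draws a Gaussian step whose covariance averages the steps that the candidates propose. Either this step lowers the loss in expectation, or many candidates can be refuted.

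### G.1 Candidates

Let $\mathcal N$ be the set of symmetric matrices $A$ with entries in $\mathbb Z/d$ and $I\preceq A\preceq2\kappa I$. Then $|\mathcal N|\le(5\kappa d)^{d^2}$. Rounding $\frac32H$ entrywise gives $A_\star\in\mathcal N$ with $H\preceq A_\star\preceq2H$.

Each round starts at a queried point $W$ with gradient $G$. It first applies a *gradient test*, which deletes every candidate with $\|G\|_{A^{-1}}^2\le1/2$. If this deletes $A_\star$, then $W$ is stationary. The method stops when no candidate remains.

For each survivor put $V_A=GA^{-1}/\|G\|_{A^{-1}}^2$. Then $\langle G,V_A\rangle=1$ and $\|V_A\|^2\le\|V_A\|_A^2\le2$.

Let $\Sigma$ be the average of $V_A\otimes V_A$ over the survivors. Its trace is at most $2$ and its rank is at most $d^2$. Let $Z$ be centered Gaussian with covariance $\Sigma$. Then $\zeta=\langle G,Z\rangle$ is standard normal.

### G.2 Progress or Refutation

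Let $\phi(V)=f(W+V)-f(W)$, restricted to the range of $\Sigma$. Its Hessian exists almost everywhere on that range. Set $\lambda=C\sqrt{\log\kappa}\ge2$ and $\tau=1/(16\lambda)$, and define the bilinear form

$$\mathcal B=\int_0^\tau\mathbb E\big[(\lambda s-\tau\zeta)\,\nabla^2\phi(sZ)\big]\,ds .$$

The total absolute weight in this integral is at most $\lambda\tau^2=\tau/16$. By (1), the numbers $b_A=\mathcal B[V_A,V_A]$ satisfy $|b_A|\le\kappa\tau/8$. If $A_\star$ survives, then $|b_{A_\star}|\le\tau/8$.

Gaussian integration by parts gives

$$\frac d{ds}\mathbb E\,\phi(sZ)=s\,\mathbb E\langle\nabla^2\phi(sZ),\Sigma\rangle,\qquad\frac d{ds}\frac{\mathbb E[\zeta\phi(sZ)]}s=\mathbb E\big[\zeta\langle\nabla^2\phi(sZ),\Sigma\rangle\big].$$

Also $\mathbb E[\zeta\phi(sZ)]/s\to1$ as $s\to0$. Let $\bar b$ be the average of $b_A$ over the survivors. Integrating,

$$\mathbb E\big[(\lambda-\zeta)\phi(\tau Z)\big]=-\tau+\bar b. \tag{10}$$

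**Case 1: $\bar b\le\tau/2$.** We have $|\phi(\tau Z)|\le\tau|\zeta|+\kappa\tau^2\|Z\|^2/2$. By Cauchy–Schwarz, the event $|\zeta|>\lambda$ contributes at most $C\kappa\tau\lambda e^{-\lambda^2/4}\le\tau/4$ in absolute value to (10). Outside this event, $0\le\lambda-\zeta\le2\lambda$. Hence

$$\mathbb E\max\{-\phi(\tau Z),0\}\ge\frac{\tau}{8\lambda}\ge\frac c{\log\kappa}. \tag{11}$$

**Case 2: $\bar b>\tau/2$.** Since $b_A\le\kappa\tau/8$, at least a fraction $1/\kappa$ of the survivors have $b_A>3\tau/8$.

Call $A$ *testable* if $\langle V_A,\Sigma^+V_A\rangle\le2\kappa d^2$. This quantity has average $\operatorname{rank}\Sigma\le d^2$. By Markov's inequality, at least a fraction $1/(2\kappa)$ of the survivors are testable and have $b_A>3\tau/8$.

### G.3 Audits

Let $s$ be uniform on $(0,\tau)$ and put $\xi_A=\langle\Sigma^+V_A,Z\rangle$. Integration by parts along $V_A$ gives

$$b_A=\tau\,\mathbb E\Big[\big((\lambda s-\tau\zeta)\xi_A+\tau\big)\frac{\langle\nabla f(W+sZ)-G,V_A\rangle}s\Big].$$

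So one query yields an unbiased sample of every $b_A$ at once. The last fraction is at most $\sqrt2\,\kappa\|Z\|$ in absolute value. For testable $A$, the sample therefore has second moment at most $C\tau^2\kappa^3d^2$.

An *audit* takes $n_a=\lceil C\kappa^3d^2\log(|\mathcal N|/\beta)\rceil$ such samples, where $\beta=c/(N\kappa|\mathcal N|)$. By the median-of-means bound, with probability at least $1-\beta$ it estimates $b_A$ to within less than $\tau/8$ for all testable $A$. We then call it *accurate*. It deletes the testable candidates whose estimate exceeds $\tau/4$.

An accurate audit never deletes $A_\star$. In Case 2 it deletes at least a fraction $1/(2\kappa)$ of the survivors.

### G.4 Proof of Theorem 4

In each round, after the gradient test, query $W+\tau Z$. Independently, with probability $1/n_a$, run an audit at $W$. Then move to $W+\tau Z$ if its loss is lower.

The total decrease is at most $N$. By (11), the expected number of rounds in Case 1 is at most $CN\log\kappa$.

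Each round in Case 2 has an accurate audit with conditional probability at least $1/(2n_a)$. At most $1+2\kappa\log|\mathcal N|$ such audits can occur before the candidates run out. The expected total number of rounds is therefore at most

$$CN\log\kappa+Cn_a\kappa\log|\mathcal N|\le CN\log\kappa+(d\kappa)^C .$$

Here the factor $\log(2N)$ in $n_a$ is absorbed using $u\log(2N)\le C(N+u^2)$. Each round costs at most two queries in expectation.

The expected number of audits is at most $C(N\log\kappa+\kappa\log|\mathcal N|)$. By the choice of $\beta$, all are accurate with probability at least $5/6$. By Markov's inequality, the method stops within six times its expected query bound with probability at least $5/6$, and we truncate it there.

When both events hold, $A_\star$ has been deleted by the gradient test. Hence a stationary point has been queried. □
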